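# A Learning With Errors based Encryption Scheme for Linear Dynamic Controllers that Hides the Control Parameters and Discloses Only the Alarm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang, Lee, Kim, Tanaka, and Shim showed that an encrypted controller can reveal its residue signal to a detector that has no secret key. Their scheme has public control parameters, and the residue of an observer based controller then determines the signals that encryption was meant to protect. We construct a scheme that discloses only the alarm. It applies to multi-input multi-output linear controllers over any modulus and to any finite-state detector. The dimensions, the modulus, and the detector circuit are public, while the control parameters, the threshold, and the residue stay hidden. The actuator rejects forged control inputs. The sensors neither communicate with each other nor store past measurements, and their cost is polylogarithmic in the controller order. Security is proved under the Learning With Errors (LWE) assumption with subexponential modulus-to-noise ratio, given a trusted setup and trusted plant-side devices. We also apply the scheme to stable closed loops over the reals with bounded disturbances. The efficiency results are asymptotic.

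## I. Introduction

Encrypted control lets an untrusted server run a controller without seeing the signals in the loop [3], [4]. The encryption also blinds any anomaly detector on the server, since the detector has to compare a residue signal with a threshold. The methods of [5], [6] therefore involve a second party that holds keys. The statistical test of [7] needs no key, but it trades encryption strength for detection power.

Jang, Lee, Kim, Tanaka, and Shim [1] obtained exact detection without a key. They choose the masking terms of LWE ciphertexts along the zero-dynamics of the controller, so that the mask of the residue vanishes. Their main result [1, Theorems 1 and 2] states that the server obtains the residue, and that its view is equivalent to standard ciphertexts together with the residue. It holds for single-input single-output (SISO) controllers with public parameters and a prime modulus. Jang, Lee, and Kim [2] treat multi-input multi-output (MIMO) systems by running one encrypted system per residue channel. Encrypting the parameters is left open in [1], and [2] asks for a scheme that encrypts the parameters and discloses only the alarm. The second request matters, because the residue can reveal the measurements and the control inputs (Proposition 1).

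This paper answers both questions under Assumption 1, which is LWE with a subexponential modulus-to-noise ratio. Theorems 1 and 2 compare with the earlier results as follows, where $n$ is the controller order.

| | [1], [2] | This paper |
|---|---|---|
| Disclosed signal | residue | alarm only |
| Control parameters | public | hidden |
| Controller | SISO; MIMO channel by channel | MIMO, with separate sensors |
| Plaintext modulus | prime | arbitrary |
| Adversary in the proof | observes | observes, chooses measurements, forges |
| Task of the sensor | runs the zero-dynamics | polylogarithmic in $n$ |

The detector may also output the residue itself, so the functionality of [1] is a special case. The price is a larger ciphertext modulus and a much larger polynomial dependence on the LWE dimension (Remark 3). The protection against forgery fails only with negligible probability. In the challenge-signal method of [8], which is far cheaper, this probability is governed by the number of replicated signals.

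The last row of the table is where the difficulty lies. A sensor could hide everything by garbling the whole controller at each step [9], but it would then do more work than the controller. Streaming functional encryption [10], [11] handles general state machines and lets the cost of encryption grow with the state length. Reusable garbled circuits [12] and laconic function evaluation [13] make this cost independent of the circuit size, but not of the input length, which here includes the state. The garbling of [14] shortens the messages, while the garbler still processes the whole circuit. We know of no earlier scheme for this problem whose plant-side cost is sublinear in $n$.

Our main idea is to make the masking term of the controller output static. Each measurement is masked with a new secret $s(t)$, and the server switches its whole memory from $s(t-1)$ to $s(t)$ with one short message. The mask of the output then equals $W_0s(t)$ for a constant small matrix $W_0$, which is all that a sensor needs in order to cancel it. A small garbled circuit raises the alarm and feeds the output back to the controller.

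The other ingredients are known:

- Key switching is from [15], and $W_0$ plays the role of the digest in [13].
- Parameters are encrypted as in [16] and applied by multiplying and rounding as in [17]. Errors are hidden by flooding [18].
- Finishing a homomorphic computation inside a garbled circuit follows [12].
- The tables use colors [19], a global offset [20], [21], and bit decomposition in the manner of [22], [23]. Their analysis adapts the related-key, key-dependent-message argument of [24], [25]. Checking output labels is from [26].
- Rewriting a controller in terms of past inputs and outputs follows [27], [28].

Section II states the assumption and the problem. Section III gives the scheme and its proofs, Section IV treats controllers over $\mathbb R$, and Section V concludes.

*Notation:* We write $\mathbb Z_q=\{0,\dots,q-1\}$, and $\bmod\ q$ takes values in this set. Vertical stacking is $[v_1;v_2]$, the infinity norm is $\|\cdot\|$, and rounding is $\lceil\cdot\rfloor$. The symbols $\otimes$ and $\oplus$ are the Kronecker product and addition modulo 2. The binary digit of weight $2^j$ is $\mathrm{bit}_j(\cdot)$. Scalar operations act entrywise. The size $|\Phi|$ of a Boolean circuit counts its inputs, gates, and outputs. "Efficient" means polynomial time in the security parameter $\lambda$, and "negligible" means $\lambda^{-\omega(1)}$.

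## II. Preliminaries and Problem Formulation

### A. The LWE assumption

Let $Q=2^L$, and let $\chi$ be an efficiently samplable distribution on $\mathbb Z\cap[-\delta,\delta]$. An *LWE sample* for a secret $s\in\{0,1\}^N$ is a pair $(a,\ as+e\bmod Q)$, with $a\in\mathbb Z_Q^{1\times N}$ uniform and $e$ drawn from $\chi$.

**Assumption 1.** There is an integer $c\ge1$ such that the following holds for every polynomially bounded $L=L(\lambda)\ge\lambda$, with $N=\delta=L^c$ and a suitable $\chi$. For uniform $s\in\{0,1\}^N$, every efficient algorithm has negligible advantage in distinguishing a source of LWE samples from a source of uniform pairs.

With a truncated discrete Gaussian $\chi$, this is the LWE assumption [29] with subexponential modulus-to-noise ratio; see [30] for binary secrets. It implies that pseudorandom functions exist [31]. We use no random oracle and no circular security assumption.

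Let $\Gamma:=I\otimes[1;2;\cdots;2^{L-1}]$, where the size of $I$ is clear from the context. For a matrix $W$ over $\mathbb Z_Q$, let $\overline W$ be the binary matrix obtained by replacing each entry with the row of its $L$ binary digits. Then

$$\overline W\,\Gamma=W. \tag{1}$$

### B. Problem formulation

Let $q\ge2$ be any integer, and let the controller be

$$\begin{aligned}
x(t+1)&=Fx(t)+Gy(t)\bmod q,\qquad x(0)=x^{\rm ini},\\
z(t):=[u(t);r(t)]&=Hx(t)+Jy(t)\bmod q.
\end{aligned}\tag{2}$$

Here $x(t)\in\mathbb Z_q^n$ is the state, and $z(t)\in\mathbb Z_q^m$ stacks the control input $u(t)$ and the residue $r(t)$. Each entry of $y(t)\in\mathbb Z_q^p$ is measured by a separate sensor. The detector is a finite-state machine

$$(\omega(t+1),\alpha(t))=\Psi(\omega(t),r(t)),\qquad \omega(0)=\omega^{\rm ini}, \tag{3}$$

where $\Psi$ is a Boolean circuit and $\alpha(t)$ is the *alarm*, of one or more bits. Threshold tests and fixed-point cumulative sum tests have this form. A private threshold is stored in $\omega$.

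The *public data* are the dimensions, $q$, and $\Psi$. The dimensions, $\log q$, and $|\Psi|$ are polynomially bounded in $\lambda$. The *private data* are $(F,G,H,J,x^{\rm ini},\omega^{\rm ini})$.

It is argued in [1, Remark 5] that the plant state is hard to recover from the residue. This fails when the parameters are public and the controller is observer based, as in the example of [1].

**Proposition 1.** Consider the controller over $\mathbb R$ given by

$$x(t+1)=A_px(t)+B_pu(t)+L_or(t),\qquad u(t)=K_cx(t),\qquad r(t)=y(t)-C_px(t),$$

where $A_p+B_pK_c$ is Schur stable. Anyone who knows the matrices and $r(\cdot)$ can causally estimate $x(t)$, $u(t)$, and $y(t)$ with exponentially vanishing error, whatever noise acts on the plant.

*Proof.* Run $\hat x(t+1)=(A_p+B_pK_c)\hat x(t)+L_or(t)$ from $\hat x(0)=0$. Then $x(t)-\hat x(t)=(A_p+B_pK_c)^tx(0)$. Use $K_c\hat x(t)$ for $u(t)$ and $C_p\hat x(t)+r(t)$ for $y(t)$. ∎

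We use the following architecture. A trusted operator runs a one-time setup, gives keys to the sensors and the actuator, and publishes some data. At each step, every sensor sends one message to the server, and the server sends one message to the actuator. The server holds no secret. Security is defined by two experiments with an adversary $\mathsf{Adv}$.

- *Real experiment.* $\mathsf{Adv}$ chooses the private data and receives what the operator publishes. For $t=0,1,\dots$, it chooses $y(t)$ and then receives all sensor messages of step $t$. It hands an arbitrary string to the actuator and sees the actuator's output, which is a control input or the rejection symbol $\bot$. It stops when it wishes and outputs a bit.
- *Ideal experiment.* The published data and the sensor messages are instead produced by a simulator. The simulator is given only the public data and, at step $t$, the alarm $\alpha(t)$. The actuator outputs the true $u(t)$ if the string is the one that an honest server computes from the messages so far, and $\bot$ otherwise.

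**Definition 1.** A scheme *discloses only the alarm* if there is an efficient simulator such that every efficient $\mathsf{Adv}$ has negligible advantage in distinguishing the two experiments.

Since $y(t)$ is chosen adaptively, the definition covers closed-loop operation and false data injected before encryption. It also covers a server that deviates from the protocol.

**Problem 1.** Find a scheme for (2) and (3) with these properties.

1. With an honest server, the server obtains $\alpha(t)$ and the actuator obtains $u(t)$ at every step.
2. The scheme discloses only the alarm.
3. No sensor stores past measurements. The memory and the time per step of each sensor and of the actuator are polynomial in

$$S:=\lambda+m\log q+|\Psi|+\log(np).$$

In cost estimates, a time stamp counts as $\lambda$ bits.

**Remark 1.** Property 3 prevents the plant side from evaluating the controller itself. There are $q^n$ different scalar filters with $n$ coefficients, so a device that computes their outputs on its own needs $n\log_2q$ bits of memory in the worst case.

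## III. Proposed Encryption Scheme

We first split the system into a large linear part and a small nonlinear part. We encrypt the two parts separately and then connect them.

### A. History form of systems over $\mathbb Z_q$

A system is in *history form* if it is written as

$$\begin{aligned}
v(t)&=\sum_{k=0}^n\Theta_k\,\xi(t-k)\bmod 2^\ell\ \in\mathbb Z_{2^\ell}^h,\\
(w(t+1),u(t),\alpha(t))&=\Phi(v(t)),\qquad w(0)=w^{\rm ini}.
\end{aligned}\tag{4}$$

The vector $\xi(t)\in\{0,1\}^d$ stacks the binary digits of $y(t)$ and the bit string $w(t)$, and $\xi(t)=0$ for $t<0$. The gates of the Boolean circuit $\Phi$ have one or two inputs. By appending gates, we assume that each output bit comes from a gate of its own. The private data of (4) are $\Theta_0,\dots,\Theta_n$ and $w^{\rm ini}$. The dimensions, $\ell$, and $\Phi$ are public and of polynomial size.

**Lemma 1.** The system (2), (3) can be efficiently put in history form with $\ell=\lceil\log_2((n+1)(p+m+1)q^2)\rceil$ and $|\Phi|\le\mathrm{poly}(m,\ell,|\Psi|)$. The public data of (4) depend only on those of (2), (3).

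*Proof.* Let $\mathcal Y$ and $\mathcal Z$ be the generating series of $y(\cdot)$ and $z(\cdot)$ in an indeterminate $\zeta$. Put $\pi=\det(I-\zeta F)$ and $\Pi=\mathrm{adj}(I-\zeta F)$. The identity $\Pi\,(I-\zeta F)=\pi I$ holds over every commutative ring, so (2) gives

$$\pi\mathcal Z=H\Pi x^{\rm ini}+(\pi J+\zeta H\Pi G)\,\mathcal Y \pmod q.$$

We have $\pi(0)=1$, $\deg\pi\le n$, and $\deg\Pi\le n-1$. Comparing coefficients yields

$$z(t)=\gamma_t+\sum_{k=0}^nY_k\,y(t-k)+\sum_{k=1}^nZ_k\,z(t-k)\bmod q, \tag{5}$$

where $\gamma_t,Y_k,Z_k$ have entries in $\mathbb Z_q$, $\gamma_t=0$ for $t\ge n$, and signals vanish at negative times.

Let $w(t)$ consist of the digits of $z(t-1)$, the string $\omega(t)$, and a bit $\iota(t)$ that equals 1 only at $t=0$. Then $\gamma_t=\sum_{k=0}^n\gamma_k\iota(t-k)$. Hence the sum in (5), before reduction, is an integer linear function of $\xi(t),\dots,\xi(t-n)$, and its entries lie in $[0,2^\ell)$. Let $v(t)$ stack this sum and $\omega(t)$. The circuit $\Phi$ reduces the sum modulo $q$, applies $\Psi$, and sets $\iota(t+1)=0$. ∎

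### B. Dynamics of the masking term

The operator draws a uniform $\mathsf{sk}\in\{0,1\}^N$. We put

$$\kappa:=[1;\mathsf{sk}],\qquad \Delta:=Q/2^\ell .$$

Each entry $\vartheta$ of each $\Theta_k$ is encrypted as the square matrix

$$[A'\mathsf{sk}+e,\ -A']+\Delta\vartheta I_{N+1}\bmod Q, \tag{6}$$

using $N+1$ fresh LWE samples $(A',A'\mathsf{sk}+e)$. The product of (6) with $\kappa$ is $\Delta\vartheta\kappa+e$ modulo $Q$. Let $C_k$ be the block matrix of the encrypted entries of $\Theta_k$.

The operator also draws uniform matrices $A\in\mathbb Z_Q^{d(N+1)L\times N}$ and $M\in\mathbb Z_Q^{NL\times N}$. Each step $t\ge0$ has its own uniform secret $s(t)\in\{0,1\}^N$, and $s(-1):=0$. With errors $e(t)$ and $e'(t)$ drawn from $\chi$, define

$$\begin{aligned}
b(t)&:=As(t)+e(t)\bmod Q,\\
\mathbf c(t)&:=\Gamma(\xi(t)\otimes\kappa)+b(t)\bmod Q,\\
g(t)&:=Ms(t)-\Gamma s(t-1)+e'(t)\bmod Q.
\end{aligned}\tag{7}$$

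The $j$th block $\mathbf c_j(t)=b_j(t)+\xi_j(t)\Gamma\kappa\bmod Q$ encrypts the single bit $\xi_j(t)$. The vector $g(t)$ is the key-switching message.

The server keeps vectors $X_0,\dots,X_n\in\mathbb Z_Q^{h(N+1)}$, with $X_k(-1)=0$ and $X_{n+1}\equiv0$. It updates them by

$$X_k(t)=X_{k+1}(t-1)+\overline{C_k}\,\mathbf c(t)+\overline{W_{k+1}}\,g(t)\bmod Q, \tag{8}$$

where the constant matrices $W_k\in\mathbb Z_Q^{h(N+1)\times N}$ are given by

$$W_{n+1}=0,\qquad W_k=\overline{C_k}A+\overline{W_{k+1}}M\bmod Q. \tag{9}$$

Put $\delta':=(d+d(N+1)L+NL)\delta$, and let $E$ be the least power of two with $E\ge(n+1)\delta'$. The next lemma shows that the masking term of $X_k(t)$ involves only the current secret, and that the error stays bounded for all time.

**Lemma 2.** For every binary sequence $\xi(\cdot)$, all $t\ge-1$, and $0\le k\le n+1$,

$$X_k(t)=\Delta\Big(\sum_{j=k}^n\Theta_j\,\xi(t+k-j)\Big)\otimes\kappa+W_ks(t)+\nu_k(t)\bmod Q$$

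for an integer vector with $\|\nu_k(t)\|\le(n+1-k)\delta'$. In particular,

$$X_0(t)=\Delta\,v(t)\otimes\kappa+W_0s(t)+\nu_0(t)\bmod Q,\qquad\|\nu_0(t)\|\le E. \tag{10}$$

*Proof.* For $t=-1$ and for $k=n+1$, the claim holds with all terms zero. Otherwise, (1), (6), and (7) give, modulo $Q$,

$$\begin{aligned}
\overline{C_k}\,\mathbf c(t)&=\Delta(\Theta_k\xi(t))\otimes\kappa+\overline{C_k}As(t)+\nu',\\
\overline{W_{k+1}}\,g(t)&=\overline{W_{k+1}}Ms(t)-W_{k+1}s(t-1)+\nu''.
\end{aligned}$$

Since $\xi(t)$, $\overline{C_k}$, and $\overline{W_{k+1}}$ are binary, $\|\nu'\|\le d\delta+d(N+1)L\delta$ and $\|\nu''\|\le NL\delta$. Add both lines to the expression for $X_{k+1}(t-1)$, which holds by induction on $t$. The terms in $s(t-1)$ cancel, and the coefficient of $s(t)$ is $W_k$ by (9). Finally, (10) follows from $2^\ell\Delta=Q$. ∎

**Lemma 3.** Under Assumption 1, for polynomially bounded $T$, the tuple $(A,M,\{b(t),g(t)\}_{t=0}^T)$ is computationally indistinguishable from uniform.

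*Proof.* Let $\mathcal D_j$ be the distribution in which the pairs $(b(t),g(t))$ follow (7) for $t\le j$ and are uniform for $t>j$. Then $\mathcal D_T$ is the given distribution, and $\mathcal D_{-1}$ is uniform. In $\mathcal D_j$, the secret $s(j)$ occurs only in the pair of time $j$.

A distinguisher picks $j\in\{0,\dots,T\}$ at random, obtains $d(N+1)L+NL$ samples, and stacks them as $([A;M],\,b^*)$. It generates the pairs for $t<j$ with secrets of its own, and those for $t>j$ uniformly. It sets $[b(j);g(j)]=b^*-[0;\Gamma s(j-1)]\bmod Q$. LWE samples yield $\mathcal D_j$, and uniform samples yield $\mathcal D_{j-1}$. The advantage is thus reduced by only a factor $T+1$. ∎

### C. Labels and tables

For a *base* $B\in\mathbb Z_{2^\ell}^{N+1}$, the *label* of an integer $v$ is $B+v\kappa\bmod2^\ell$. For a base $\beta\in\{0,1\}^{N+1}$, the *bit label* of a bit $\sigma$ is $K=\beta\oplus\sigma\kappa$. We write $K=[K^\circ;K']$ and call the first entry $K^\circ$ the *color*. The two bit labels of a base have different colors.

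By (10), a sensor that knows $W_0$ can turn $X_0(t)$ into labels of $v(t)$. The following lemma extracts bit labels from a label, one digit at a time.

**Lemma 4.** Let $v=\sum_{j<\ell}2^jv_j$ with $v_j\in\{0,1\}$. Given bases $B,B_0,\dots,B_{\ell-1}$, let $\Lambda=B+v\kappa$ and $\Lambda_j=B_j+v_j\kappa$ modulo $2^\ell$. Define

$$\beta_j:=\mathrm{bit}_j\Big(B-\sum_{i<j}2^iB_i\bmod 2^\ell\Big),\qquad K_j:=\mathrm{bit}_j\Big(\Lambda-\sum_{i<j}2^i\Lambda_i\bmod2^\ell\Big). \tag{11}$$

Then $K_j=\beta_j\oplus v_j\kappa$.

*Proof.* The two arguments of $\mathrm{bit}_j$ differ by $\sum_{i\ge j}2^iv_i\kappa$, which equals $2^jv_j\kappa$ modulo $2^{j+1}$. Adding this vector flips digit $j$ exactly at the entries where $v_j\kappa$ is 1. ∎

A *table* has $\varrho\in\{1,2\}$ input bases $\beta_1,\dots,\beta_\varrho$ and a message $\mathrm{msg}(\sigma)$ for each $\sigma\in\{0,1\}^\varrho$. With $K_i=\beta_i\oplus\sigma_i\kappa$, the row for $\sigma$ is stored at position $(K_1^\circ,\dots,K_\varrho^\circ)$. For each binary digit $\mu$ of $\mathrm{msg}(\sigma)$, the row contains

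$$\Big(a_1,\dots,a_\varrho,\ \ \sum_ia_iK_i'+e+\tfrac Q2\mu\bmod Q\Big), \tag{12}$$

with fresh uniform $a_i\in\mathbb Z_Q^{1\times N}$ and fresh $e$ from $\chi$. If $\delta<Q/4$, the holder of the bit labels of $\sigma^*$ can locate the corresponding row and recover $\mathrm{msg}(\sigma^*)$. We call these labels, this row, and this message *active*.

All our tables have messages of the form

$$\mathrm{msg}(\sigma)=B+\varphi(\sigma)\,U\kappa\bmod2^j, \tag{13}$$

where $B$ is a vector, $\varphi$ is a Boolean function, $U\in\{I,\Gamma\}$, and $j\in\{1,\ell,L\}$. Both the keys and the messages of the inactive rows depend on $\mathsf{sk}$. These rows can nevertheless be produced from ordinary LWE samples.

**Lemma 5.** There is an efficient algorithm that is given $\varphi,U,j,\sigma^*$, the active input labels, the active message, and a source of samples, and that outputs the inactive rows. With LWE samples for $\mathsf{sk}$, the rows have the distribution prescribed by (12) and (13). With uniform samples, they are uniform.

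*Proof.* Fix $\sigma\ne\sigma^*$, and let $\mathcal I=\{i:\sigma_i\ne\sigma_i^*\}$. The position of the row is the active position $\oplus\,\sigma\oplus\sigma^*$. Let $k_i$ be the last $N$ entries of the $i$th active label. The row uses $K_i'=k_i$ for $i\notin\mathcal I$. For $i\in\mathcal I$, it uses

$$K_i'=k_i\oplus\mathsf{sk}=k_i+D_i\,\mathsf{sk},\qquad D_i:=I-2\,\mathrm{diag}(k_i).$$

Next, $\mathrm{msg}(\sigma)=\mathrm{msg}(\sigma^*)+(\varphi(\sigma)-\varphi(\sigma^*))U\kappa\bmod 2^j$, and each row of $U$ has one nonzero entry. Each digit $\mu$ of $\mathrm{msg}(\sigma)$ is therefore a known function of at most one bit of $\mathsf{sk}$. A function of one bit is affine, so $\mu=\mu_0+\mu_1\mathsf{sk}$ for a known integer $\mu_0$ and a known integer row vector $\mu_1$. The last entry of (12) becomes

$$\sum_ia_ik_i+\tfrac Q2\mu_0+(a\,\mathsf{sk}+e),\qquad\text{where }\ a:=\sum_{i\in\mathcal I}a_iD_i+\tfrac Q2\mu_1\bmod Q. \tag{14}$$

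Given a sample $(a,b^*)$, fix $i_0\in\mathcal I$ and draw $a_i$ uniformly for $i\ne i_0$. Solve the second equation of (14) for $a_{i_0}$. This is a bijection between $a$ and $a_{i_0}$, because $D_{i_0}^2=I$. Output $(a_1,\dots,a_\varrho,\ \sum_ia_ik_i+\frac Q2\mu_0+b^*\bmod Q)$. The output is distributed as (12) if $b^*=a\,\mathsf{sk}+e$, and it is uniform if $(a,b^*)$ is uniform. Use a fresh sample for each digit of each row. ∎

### D. Proposed encryption scheme

Choose $L$ so that

$$Q>2^{\ell+1}(2^\lambda+1)E. \tag{15}$$

With $N=\delta=L^c$, we have $\log_2E=\log_2((n+1)d)+O(\log L)$. Hence (15) holds for some $L=O(\lambda+\ell+\log(nd))$. It implies $2\delta+1\le Q/2$.

The plant-side devices share a seed for a pseudorandom function. Every random quantity that belongs to a time step is sampled with coins obtained by applying this function to its name, time, and index. Each device can thus recompute any such quantity alone. One sensor is designated the *lead sensor*.

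**Algorithm 1** (for a system in history form).

*Setup.* The operator draws $\mathsf{sk}$, the seed, $A$, and $M$, and computes $C_k$ and $W_k$. It publishes $A$, $M$, $C_0,\dots,C_n$, and the blocks of $\mathbf c(0)$ that encrypt $w^{\rm ini}$. Each plant-side device receives $\mathsf{sk}$, the seed, and the blocks of $A$ that it uses. The lead sensor also receives $M$ and $W_0$.

*Each sensor, at step $t$,* sends the blocks of $\mathbf c(t)$ for the digits of its measurement.

*The lead sensor* also sends the following items.

1. The vector $g(t)$ and the vector
$$o(t):=\Delta B(t)-W_0s(t)+f(t)\bmod Q. \tag{16}$$
Here $B(t)\in\mathbb Z_{2^\ell}^{h(N+1)}$ is uniform, and the entries of $f(t)$ are uniform integers in $[-2^\lambda E,2^\lambda E)$.
2. For each of the $h$ blocks $B$ of $B(t)$, a list of $\ell$ tables. With fresh uniform $B_0,\dots,B_{\ell-1}$, the $j$th table has the input base $\beta_j$ of (11) and the messages $B_j+\sigma\kappa\bmod2^\ell$. The $\beta_j$ serve as the bases of the input wires of $\Phi$.
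3. For each gate $\varphi$ of $\Phi$, a table on the bases of its input wires with messages $\beta\oplus\varphi(\sigma)\kappa$. Here $\beta$ is a fresh uniform base for its output wire.
4. For each output wire that carries a bit $\xi_j(t+1)$ of $w(t+1)$, a table on its base with messages $b_j(t+1)+\sigma\Gamma\kappa\bmod Q$.
5. For each output wire of $\alpha(t)$, the first entry $\beta^\circ$ of its base.

*The server* applies (8) and computes

$$\Lambda(t)=\big\lceil(X_0(t)+o(t))/\Delta\big\rfloor\bmod2^\ell. \tag{17}$$

For each block of $\Lambda(t)$ and $j=0,\dots,\ell-1$, it computes $K_j$ by (11) and opens the $j$th table of item 2 to get $\Lambda_j$. It then opens the tables of items 3 and 4. It reads each bit of $\alpha(t)$ as $K^\circ\oplus\beta^\circ$, and it forwards the bit labels of $u(t)$.

*The actuator* recomputes the bases $\beta$ of the wires of $u(t)$. If every received label has the form $\beta\oplus\sigma\kappa$, it outputs the bits $\sigma$. Otherwise it outputs $\bot$.

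The first theorem gives correctness and cost. An *operation* is an arithmetic operation in $\mathbb Z_Q$ or the sampling of one scalar.

**Theorem 1.** Suppose that (15) holds, the server is honest, and all messages are delivered unaltered. Then, for every input sequence, every outcome of the randomness, and all $t\ge0$, the server obtains $\alpha(t)$ and the actuator outputs $u(t)$ of (4).

Per step, a sensor needs $O(N^2L)$ operations and stored elements of $\mathbb Z_Q$ for each digit that it measures. The actuator and the additional work of the lead sensor need $O(|\Phi|N^2L^2)$. The server needs $O(nhdN^2L+|\Phi|N^2L^2)$ operations.

*Proof.* We show by induction that the server holds $\mathbf c(t)$ of (7) at step $t$. For $t=0$, the setup and the sensors supply it. Suppose that the claim holds up to time $t$. By (10) and (16),

$$X_0(t)+o(t)=\Delta\big(B(t)+v(t)\otimes\kappa\big)+\nu_0(t)+f(t)\pmod Q. \tag{18}$$

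By (15), $\|\nu_0(t)+f(t)\|\le(2^\lambda+1)E<\Delta/2$. Therefore (17) returns

$$\Lambda(t)=B(t)+v(t)\otimes\kappa\bmod2^\ell. \tag{19}$$

By Lemma 4 and induction on $j$, item 2 gives the bit labels of all digits of $v(t)$. Item 3 then gives the bit label of the true value on every wire of $\Phi$. The first entry of $\kappa$ is 1, so $\alpha(t)$ and $u(t)$ are decoded correctly. Item 4 gives the blocks of $\mathbf c(t+1)$ for $w(t+1)$, and the sensors send the other blocks at the next step.

For the costs, a block of $\mathbf c(t)$ takes $(N+1)L$ inner products of length $N$, and item 1 takes $NL+h(N+1)$ of them. There are at most $|\Phi|$ tables. Each has at most four rows, and each row has at most $(N+1)L^2$ ciphertexts (12). The update (8) takes $O(hdN^2L)$ operations for each $k$. ∎

We turn to security. The order of the steps below matters: the secrets $s(t)$ are removed first, and only then is the LWE assumption applied to $\mathsf{sk}$.

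**Theorem 2.** Under Assumption 1 and (15), Algorithm 1 discloses only the alarm of (4), in the sense of Definition 1.

*Proof.* Let $T$ be a polynomial bound on the number of steps that $\mathsf{Adv}$ runs. We change the real experiment in five stages. In each game, the experiment computes the true trajectory of (4). It forms $\mathbf c(t)$ from $b(t)$ as in (7), computes $X_k(t)$ by (8), and defines $\Lambda(t)$ by (19).

*Game 1: true randomness.* Replace the pseudorandom function with a random function. The seed is used nowhere else, so the change is indistinguishable.

*Game 2: removing $s(t)$ from $o(t)$.* By (18), Game 1 has $o(t)=\Delta\Lambda(t)-X_0(t)+\nu_0(t)+f(t)\bmod Q$. Replace this with

$$o(t)=\Delta\Lambda(t)-X_0(t)+f(t)\bmod Q, \tag{20}$$

one step at a time. The vector $f(t)$ is used only in $o(t)$, which is revealed after $y(t)$ is chosen. Thus $\nu_0(t)$ is determined by the randomness other than $f(t)$. Shifting an entry of $f(t)$ by at most $E$ changes its distribution by at most $2^{-\lambda-1}$ in statistical distance. Games 1 and 2 are therefore within distance $Th(N+1)2^{-\lambda-1}$.

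*Game 3: uniform masks.* In Game 2, the quantities $s(t)$, $e(t)$, and $e'(t)$ enter only through $b(t)$ and $g(t)$, for $t\le T$. These pairs do not depend on $\mathsf{sk}$ or on the choices of $\mathsf{Adv}$, so they can be generated in advance. Replace them with uniform vectors. By Lemma 3, the change is indistinguishable.

We now rewrite Game 3 without changing its distribution. Consider the blocks $b_j(t)$, the vector $B(t)$, the bases $B_j$ of item 2, and the bases of item 3. Each of these masks is uniform and independent of everything generated before its first use. The plaintext that it conceals is already fixed at that moment. In particular, a block $b_j(t+1)$ for $w(t+1)$ is first used at step $t$, when $y(0),\dots,y(t)$ have determined $w(t+1)$.

We may therefore sample the active values $\mathbf c_j(t)$, $\Lambda(t)$, $\Lambda_j$, and the active labels of the gate outputs uniformly, and define the masks by subtraction. By Lemma 4, the active labels $K_j$ of the input wires are computed from these values through (11). The vector (20), the active rows, and their positions can then be generated from the active values, the $g(t)$, and the published matrices. Item 5 equals the active color $\oplus$ the corresponding bit of $\alpha(t)$. So $\mathsf{sk}$ is used in only three places: the matrices (6), the inactive rows, and the test of the actuator.

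*Game 4: the ideal actuator.* Let the actuator output $u(t)$ if it receives exactly the active labels, and $\bot$ otherwise. By (6) and Lemma 5, Game 4 can be run exactly with a source of LWE samples for $\mathsf{sk}$ and no other access to $\mathsf{sk}$.

Games 3 and 4 coincide until $\mathsf{Adv}$ submits, for some wire, the active label $\oplus\,\kappa$. Call this event $\mathsf{Forge}$. To bound its probability, consider a distinguisher that runs Game 4 with its source. For each submitted label, it adds the active label modulo 2 and keeps the last $N$ entries as a candidate $s^*$. It then draws $\lambda$ fresh samples $(a,b^*)$. It accepts if, for some candidate, all the values $b^*-as^*$ lie within $\delta$ of zero modulo $Q$.

With LWE samples, it accepts whenever $\mathsf{Forge}$ occurs. With uniform samples, it accepts with probability at most $T|\Phi|\,((2\delta+1)/Q)^\lambda\le T|\Phi|2^{-\lambda}$. By Assumption 1, $\mathsf{Forge}$ has negligible probability, so Games 3 and 4 are indistinguishable.

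*Game 5: removing $\mathsf{sk}$.* Run Game 4 with a uniform source. By Assumption 1, the change is indistinguishable. The matrices $C_k$ are now uniform, and by Lemma 5 so are all inactive rows.

The messages of Game 5 are produced by the following simulator. It draws $A$, $M$, $C_k$, $\mathbf c(t)$, $g(t)$, $\Lambda(t)$, the $\Lambda_j$, and the active labels of the gate outputs uniformly. It computes (8), (9), (20), and the $K_j$ of (11). It forms the active rows by (12), fills the other rows uniformly, and computes item 5 from $\alpha(t)$. It uses only the public data and the alarms.

On these messages, an honest server recovers $\Lambda(t)$ from (17) and (20), and then opens exactly the active rows. By induction on $t$, the string that it forwards is the list of active labels of $u(t)$. Hence Game 5 is the ideal experiment. ∎

**Corollary 1.** Under Assumption 1, Algorithm 1 applied to the history form of Lemma 1 solves Problem 1, for every controller (2) and every detector (3).

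*Proof.* Theorems 1 and 2 give properties 1 and 2. By Lemma 1 and the choice of $L$, the quantities $\ell$, $|\Phi|$, $L$, and $N$ are polynomial in $S$. A sensor's message depends only on its setup data, the time, and its current measurement. The cost bounds of Theorem 1 then give property 3. ∎

**Remark 2.** Items 1–5 do not depend on any measurement, so they can be prepared offline. The proof does require that they be released only after $y(t)$ is fixed, and that each sensor use a time stamp once. The guarantee against forgery is at the actuator: a server that receives altered messages may read a wrong alarm. If $\Phi$ appends $\alpha(t)$ to $u(t)$, the actuator obtains an authenticated alarm as well.

**Remark 3.** The scheme is not a practical replacement for [1] when $n$ is small. A sensor in [1] sends $N+2$ scalars per step, whereas our bound for the lead sensor is $O(|\Phi|N^2L^2)$. We have not implemented the scheme. The flooding in (16) needs a superpolynomial modulus-to-noise ratio, which [1] does not. As in [1], the plant-side keys must stay secret, and an adversary can still block messages.

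## IV. Application to Dynamic Controllers over $\mathbb R$

In [1, Theorem 3], a SISO controller with a non-integer state matrix is run without re-encryption at the actuator. That result feeds back the disclosed residue and assumes that the controller state is observable from it. Here the feedback passes through item 4 of Algorithm 1, so neither the disclosure nor the assumption is needed.

Consider the MIMO plant and controller

$$\begin{aligned}
x_p(t+1)&=A_px_p(t)+B_pu(t)+\eta_1(t), & y(t)&=C_px_p(t)+\eta_2(t),\\
x(t+1)&=A_cx(t)+B_cy(t), & z(t)&=[u(t);r(t)]=C_cx(t)+D_cy(t),
\end{aligned}\tag{21}$$

with $x(0)=x^{\rm ini}\in\mathbb R^n$. The signals $\eta_1$ and $\eta_2$ collect disturbances, noise, and injected data. Let $y^{\rm nom}$ and $z^{\rm nom}$ denote the signals of this loop.

### A. Conversion to history form

The conversion follows [27], [28]. Remove the unobservable part of $(A_c,C_c)$. This leaves $z$ unchanged, and it preserves closed-loop stability because the closed-loop matrix is block triangular. Choose $\Xi$ so that $A_0:=A_c-\Xi C_c$ is nilpotent, and put

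$$\gamma_t=C_cA_0^tx^{\rm ini},\qquad Y_0=D_c,\qquad Y_k=C_cA_0^{k-1}(B_c-\Xi D_c),\qquad Z_k=C_cA_0^{k-1}\Xi$$

for $1\le k\le n$. Let $\theta\le1\le R$ be powers of two. Let $\langle\cdot\rangle$ round to a multiple of $\theta$ and then clip to $[-R,R]$. Let $\hat\gamma_t,\hat Y_k,\hat Z_k$ be the coefficients rounded to multiples of $\theta$. We implement

$$\hat z(t)=\Big\langle\hat\gamma_t+\sum_{k=0}^n\hat Y_k\langle y(t-k)\rangle+\sum_{k=1}^n\hat Z_k\hat z(t-k)\Big\rangle, \tag{22}$$

with signals zero at negative times. The two parts of $\hat z(t)$ go to the plant and to the detector (3).

The sum in (22), divided by $\theta^2$, is an integer vector of magnitude $O(\theta^{-2})$. It is an integer linear function of the current and past values of $\iota$ and of the two's complement digits of $\langle y\rangle/\theta$ and $\hat z/\theta$. As in Lemma 1, (22) with (3) is thus in history form with $\ell=O(1+\log(1/\theta))$. The circuit $\Phi$ rounds, clips, and applies $\Psi$.

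### B. Performance analysis

**Theorem 3.** Suppose that the closed loop (21) is Schur stable, and that $x_p(0)$, $\eta_1$, and $\eta_2$ are bounded by a known constant. For every $\epsilon\in(0,1/2]$, there is a number format $(\theta,R,\ell)$ with $\ell=O(\log(1/\epsilon))$ such that Algorithm 1, applied to (22) under (15), has the following properties.

1. With an honest server and unaltered messages, $\|\hat z(t)-z^{\rm nom}(t)\|\le\epsilon$ for all $t\ge0$. The server obtains the alarm that (3) produces from the residue in $\hat z(t)$.
2. Under Assumption 1, the scheme discloses only this alarm, where the number format is counted among the public data.

The implied constant depends on (21), on $x^{\rm ini}$, and on the known bound.

*Proof.* Property 2 is Theorem 2. By Theorem 1, the encrypted loop reproduces (22) and its alarm exactly, so it remains to bound the error of (22).

By stability, we can choose $R$ so that $\|y^{\rm nom}(t)\|$ and $\|z^{\rm nom}(t)\|$ never exceed $R-1$. Let $\check z(t)$ be the value of (22) before the outer clipping, and define

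$$\rho(t):=\check z(t)-\gamma_t-\sum_{k=0}^nY_ky(t-k)-\sum_{k=1}^nZ_k\hat z(t-k).$$

If $\|y(\tau)\|\le R$ for all $\tau\le t$, then $\rho(t)$ consists of rounding errors only. In that case $\|\rho(t)\|\le c_1\theta$, with $c_1$ independent of $t$ and $\theta$.

Define $\tilde x(t+1)=A_0\tilde x(t)+(B_c-\Xi D_c)y(t)+\Xi\hat z(t)$ with $\tilde x(0)=x^{\rm ini}$. Since $A_0^n=0$,

$$\check z(t)=C_c\tilde x(t)+D_cy(t)+\rho(t).$$

Whenever $\hat z(t)=\check z(t)$, it follows that $\tilde x(t+1)=A_c\tilde x(t)+B_cy(t)+\Xi\rho(t)$. So if no clipping occurs before time $t$, the loop is the nominal one with the additional input $\rho$. Stability gives a constant $c_2$ with

$$\|y(t)-y^{\rm nom}(t)\|\le c_2\max_{\tau<t}\|\rho(\tau)\|,\qquad \|\check z(t)-z^{\rm nom}(t)\|\le c_2\max_{\tau\le t}\|\rho(\tau)\|, \tag{23}$$

where an empty maximum is zero.

Let $\theta\le1$ be the largest power of two with $c_1c_2\theta\le\epsilon$. Suppose that $\|y(\tau)\|\le R$ and $\|\check z(\tau)\|\le R$ for all $\tau<t$. The first inequality of (23) gives $\|y(t)\|\le R$, and hence $\|\rho(t)\|\le c_1\theta$. The second gives $\|\check z(t)-z^{\rm nom}(t)\|\le\epsilon$. Thus $\|\check z(t)\|\le R$ and $\hat z(t)=\check z(t)$. Induction on $t$ proves property 1. ∎

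## V. Conclusion

Under LWE with subexponential modulus-to-noise ratio, a server without any secret can run a linear dynamic controller and its detector while learning only the alarm and the public data. With a trusted setup and trusted plant-side devices, the control parameters remain hidden and forged control inputs are rejected. This answers the questions raised in [1] and [2], at a plant-side cost that is polylogarithmic in the controller order. It remains open to reach practical message sizes and to retain some privacy when the key of a sensor is stolen.
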